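\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ox}{\bar x}
\newcommand{\Om}{\Omega}
\newcommand{\Th}{\Theta}
\newcommand{\h}{\hfill$\square$\medskip}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf LINEAR OPERATOR APPROACH TO SUPPORT FUNCTIONS\\ OF CONVEX SET INTERSECTIONS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} Mordukhovich, Nam, Rector, and Tran base convex calculus on one theorem: under any of three qualification conditions, the support function of the intersection of two convex sets is the exact infimal convolution of their support functions. This paper proves all three cases by one short argument from the Hahn--Banach theorem and the open mapping theorem for linear operators. The hardest case, that of Attouch and Br\'ezis, comes down to the surjectivity of a summation operator on an $\ell^1$ space.}

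\section{Introduction}

Many calculus rules of convex analysis are statements about the intersection of two convex sets. Mordukhovich, Nam, Rector, and Tran \cite{mnrt} develop this point of view systematically. Their rules for normals, conjugates, subgradients, and coderivatives rest on \cite[Theorem~3.6]{mnrt}, which computes the {\em support function} of an intersection under either of two interiority conditions in {\em locally convex topological vector} (LCTV) spaces, or under the {\em Attouch--Br\'ezis condition} in Banach spaces.

The Banach space case is the difficult one, and there are two standard routes to it. The dual route of \cite{AB}, followed in \cite{mnrt}, shows that the infimal convolution is weak$^*$ lower semicontinuous by the uniform boundedness, Alaoglu, and Krein--\v Smulian theorems, and then takes biconjugates. The primal route, of which the simplest versions known to us are due to Simons \cite{s,s1} (see also \cite{rs,z}), combines the Hahn--Banach theorem with an openness theorem for {\em convex} objects of the Robinson--Ursescu type \cite{rob,urs}. That theorem is established by its own category argument and successive approximation.

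Our goal is to show that the ordinary {\em linear} open mapping theorem is enough. The algebraic Hahn--Banach theorem splits a given functional in the required way, and the qualification conditions then make the pieces continuous. In the two interiority cases continuity is immediate. In the Banach case it follows from the openness of the operator $\lambda\mapsto\sum_{u\in S}\lambda_u u$ on $\ell^1(S)$ for a suitable bounded set $S$. Thus the weak$^*$ analysis of the first route and the separate convex openness theory of the second both drop out. The statements proved below are known; the contribution is this reduction and the resulting proof.

Section~2 fixes the definitions and states the two classical theorems we use. Section~3 contains the whole proof, followed by an account of what is borrowed from earlier work. Section~4 records the consequences for normal cones and Fenchel conjugates.

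All spaces are real, and $X$ is a separated LCTV space with topological dual $X^*$. For $\Om\subset X$ we put $\R^+(\Om):=\{tw\mid t>0,\ w\in\Om\}$. When $X$ is normed, $\B$ denotes its closed unit ball.

\section{Basic Definitions and Classical Tools}

The {\em support function} of a nonempty set $\Om\subset X$ and the {\em infimal convolution} of functions $\varphi,\psi\colon X^*\to(-\infty,\infty]$ are
\[
\sigma_\Om(x^*):=\sup_{w\in\Om}\la x^*,w\ra,\qquad
(\varphi\oplus\psi)(x^*):=\inf\big\{\varphi(x_1^*)+\psi(x_2^*)\;\big|\;x_1^*+x_2^*=x^*\big\}.
\]
The {\em domain} $\dom\varphi$ is the set where $\varphi$ is finite. For any set $S$, the Banach space $\ell^1(S)$ consists of the real families $\lambda=(\lambda_u)_{u\in S}$ with $\|\lambda\|:=\sum_{u\in S}|\lambda_u|<\infty$. Each such family has at most countably many nonzero entries.

We use the following two theorems; see \cite[Theorems~3.2, 3.6, and 2.11]{rudin}.

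\medskip\noindent{\bf Hahn--Banach theorem.} {\em A real-valued sublinear function on a vector space majorizes some linear functional. A continuous linear functional on a subspace of an LCTV space $X$ extends to an element of $X^*$.}

\medskip\noindent{\bf Open mapping theorem.} {\em A bounded linear operator from one Banach space onto another maps the closed unit ball onto a neighborhood of the origin.}

\section{Linear Openness and Supports to Set Intersections}

Completeness and closedness enter the proof only through the following lemma.

\begin{Lemma}{\bf(differences of truncated sets).}\label{lem}
Let $\Om_1,\Om_2$ be closed convex subsets of a Banach space $X$ such that $L:=\R^+(\Om_1-\Om_2)$ is a closed subspace. Take $\ox\in\Om_1\cap\Om_2$ and put $\Th_i:=\Om_i\cap(\ox+\B)$ for $i=1,2$. Then $\Th_1-\Th_2$ is a neighborhood of the origin in $L$.
\end{Lemma}
{\bf Proof.} Translating both sets, we may assume that $\ox=0$. Let
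\[
S:=(\Th_1-\Th_2)\cap(\Th_2-\Th_1)\subset L\cap2\B .
\]
If $x=t(w_1-w_2)\in L$ with $t>0$ and $w_i\in\Om_i$, then $sx=stw_1-stw_2\in\Th_1-\Th_2$ for all small $s>0$. The same applies to $-x\in L$, so $sx\in S$ for all small $s>0$. Hence the bounded linear operator
\[
T\colon\ell^1(S)\to L,\qquad T\lambda:=\sum_{u\in S}\lambda_u u,
\]
whose range contains $S$, is onto. By the open mapping theorem, it suffices to check that $T\lambda\in\Th_1-\Th_2$ whenever $\|\lambda\|\le1$. For each $u\in S$, both $u$ and $-u$ belong to $\Th_1-\Th_2$, so we can write $\lambda_uu=|\lambda_u|(a_u-b_u)$ with $a_u\in\Th_1$ and $b_u\in\Th_2$. Then
\[
T\lambda=\sum_{u\in S}|\lambda_u|a_u-\sum_{u\in S}|\lambda_u|b_u\in\Th_1-\Th_2 .
\]
Indeed, the two series converge absolutely. Their partial sums lie in $\Th_1$ and $\Th_2$, respectively, because these sets are convex and contain the origin, and so do their sums because these sets are closed. \h

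We now prove \cite[Theorem~3.6]{mnrt} in full.

\begin{Theorem}{\bf(support intersection rule).}\label{main}
Let $\Om_1,\Om_2$ be nonempty convex subsets of $X$ satisfying at least one of the following conditions:

\smallskip
{\bf(i)} $0\in\inte(\Om_1-\Om_2)$ and $\Om_2$ is bounded.

{\bf(ii)} $(\inte\Om_1)\cap\Om_2\ne\emptyset$ or $(\inte\Om_2)\cap\Om_1\ne\emptyset$.

{\bf(iii)} $X$ is Banach, $\Om_1$ and $\Om_2$ are closed, and $\R^+(\Om_1-\Om_2)$ is a closed subspace of $X$.

\smallskip\noindent
Then $\sigma_{\Om_1\cap\Om_2}=\sigma_{\Om_1}\oplus\sigma_{\Om_2}$ on $X^*$. Moreover, every $x^*\in\dom\sigma_{\Om_1\cap\Om_2}$ splits as $x^*=x_1^*+x_2^*$ with $x_1^*,x_2^*\in X^*$ and
\begin{equation}\label{exact}
\sigma_{\Om_1\cap\Om_2}(x^*)=\sigma_{\Om_1}(x_1^*)+\sigma_{\Om_2}(x_2^*).
\end{equation}
\end{Theorem}
{\bf Proof.} In each case $L:=\R^+(\Om_1-\Om_2)$ is a subspace, equal to $X$ under (i) and (ii). Since $0\in L$, we have $\Om_1\cap\Om_2\ne\emptyset$. The inequality ``$\le$'' in \eqref{exact} holds for every splitting of every $x^*\in X^*$. It is therefore enough to fix $x^*$ with $\alpha:=\sigma_{\Om_1\cap\Om_2}(x^*)\in\R$ and find one splitting for which ``$\ge$'' holds.

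\smallskip
{\em Step 1: an algebraic splitting.} For $x\in L$ define
\[
p(x):=\inf\big\{t\big(\alpha-\la x^*,w_2\ra\big)\;\big|\;x=t(w_1-w_2),\ t>0,\ w_1\in\Om_1,\ w_2\in\Om_2\big\},
\]
and call $t(\alpha-\la x^*,w_2\ra)$ the {\em cost} of the representation $(t,w_1,w_2)$ of $x$. If $(t,w_1,w_2)$ represents $x$ and $(t',w_1',w_2')$ represents $x'$, then by convexity
\[
\Big(t+t',\ \frac{tw_1+t'w_1'}{t+t'},\ \frac{tw_2+t'w_2'}{t+t'}\Big)
\]
represents $x+x'$, and the costs add. A representation of $0$ has $w_1=w_2\in\Om_1\cap\Om_2$, so its cost is nonnegative. Consequently $p(x)\ge-c$, where $c$ is the cost of any representation of $-x$. Thus $p$ is real-valued and subadditive, and scaling $t$ shows that it is positively homogeneous. The Hahn--Banach theorem gives a linear functional $\ell\le p$ on $L$. Taking $t=1$, we obtain
\begin{equation}\label{key}
\ell(w_1-w_2)\le\alpha-\la x^*,w_2\ra\quad\text{for all }w_1\in\Om_1,\ w_2\in\Om_2.
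\end{equation}

{\em Step 2: continuity.} We claim that
\begin{equation}\label{Q}
\Om_1-\Th\ \text{ is a neighborhood of the origin in $L$ for some bounded set }\Th\subset\Om_2 .
\end{equation}
Under (i), take $\Th:=\Om_2$. Under (ii), number the sets from the outset so that there is $\ox\in(\inte\Om_1)\cap\Om_2$, and take $\Th:=\{\ox\}$. Under (iii), take $\Th:=\Th_2$ from Lemma~\ref{lem}.

Since $x^*$ is bounded on $\Th$, inequality \eqref{key} bounds $\ell$ from above on the neighborhood $U:=\Om_1-\Th$. So $|\ell|$ is bounded on $U\cap(-U)$, and $\ell$ is continuous. Extend it to $x_1^*\in X^*$ and put $x_2^*:=x^*-x_1^*$. Then \eqref{key} reads
\[
\la x_1^*,w_1\ra+\la x_2^*,w_2\ra\le\alpha\quad\text{for all }w_1\in\Om_1,\ w_2\in\Om_2,
\]
which is the required inequality $\sigma_{\Om_1}(x_1^*)+\sigma_{\Om_2}(x_2^*)\le\alpha$. \h

Let us identify the earlier ideas in this proof. Building a sublinear function as in Step~1 is the standard technique of the Mazur--Orlicz and sandwich theorems, used extensively by Simons; see \cite{s} and \cite[Theorem~4]{s1}. Condition \eqref{Q} is a version for sets of the sublevel set conditions in \cite[Theorem~2.7.1(i)]{z} and \cite[Theorem~7]{s1}. The algebraic splitting under a core condition is treated in \cite[Theorem~4.1]{ct}.

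The conclusion of Lemma~\ref{lem} is a known consequence of the Robinson--Ursescu theorem \cite{rob,urs}. The stability of $\Th_1-\Th_2$ under convex series belongs to the theory of Lifshits \cite{lif} and Jameson \cite{jam}, and absorbing sets with such stability are related to linear closed graph theorems in \cite{ksw}. The operator $T$ is modeled on the classical representation of a Banach space as a quotient of an $\ell^1$ space. We have not seen it used to prove Theorem~\ref{main} or the Attouch--Br\'ezis theorem. Here it takes the place of Proposition~3.1 and Lemmas~3.2 and~3.3 of \cite{mnrt} on the dual route, and of Lemma~19 and Theorem~20 of \cite{s1} on the primal route. The last two results also cover complete metrizable spaces. Our lemma relies on bounded balls and is confined to the Banach setting of (iii).

\begin{Remark}{\bf(what the open mapping theorem supplies).}
{\rm Baire's theorem is of course still present inside the open mapping theorem. For the operator $T$, the textbook argument being quoted amounts to the following. The closure of the symmetric, convex, and absorbing subset $S$ of $L$ contains a ball $V$ of $L$ centered at the origin. Hence $V\subset S+\frac12V$. By iteration, each point of $\frac12V$ equals $\sum_{k\ge1}2^{-k}u_k$ with $u_k\in S$, and so equals $T\lambda$ with $\|\lambda\|\le1$.}
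\end{Remark}

\section{Consequences for Normal and Conjugate Calculi}

The two deductions below follow \cite[Theorems~3.7 and~4.2]{mnrt}; they play no part in the proof of Theorem~\ref{main}. The {\em normal cone} to a convex set $\Om$ at $\ox\in\Om$ is
\[
N(\ox;\Om):=\big\{x^*\in X^*\;\big|\;\sigma_\Om(x^*)=\la x^*,\ox\ra\big\}.
\]

\begin{Corollary}{\bf(normals to intersections).}\label{nor}
Under the assumptions of Theorem~{\rm\ref{main}},
\[
N(\ox;\Om_1\cap\Om_2)=N(\ox;\Om_1)+N(\ox;\Om_2)\quad\text{for every }\ox\in\Om_1\cap\Om_2.
\]
\end{Corollary}
{\bf Proof.} The inclusion ``$\supset$'' is immediate. Split $x^*\in N(\ox;\Om_1\cap\Om_2)$ as in \eqref{exact}. The two nonnegative numbers $\sigma_{\Om_i}(x_i^*)-\la x_i^*,\ox\ra$ have sum zero, so $x_i^*\in N(\ox;\Om_i)$ for $i=1,2$. \h

The proof of Theorem~\ref{main} uses (i)--(iii) only to ensure that $L$ is a subspace and that \eqref{Q} holds. Both results thus remain true if $0\in\inte(\Om_1-(\Om_2\cap V))$ for some bounded set $V$, which covers the condition in \cite[Theorem~3.7(i)]{mnrt}.

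Finally, we recover the theorem of Attouch and Br\'ezis \cite{AB} for the {\em Fenchel conjugate} $f^*(x^*):=\sup_{x\in X}\{\la x^*,x\ra-f(x)\}$.

\begin{Corollary}{\bf(conjugates of sums in Banach spaces).}
Let $f,g\colon X\to(-\infty,\infty]$ be proper, convex, and lower semicontinuous functions on a Banach space, and let $\R^+(\dom f-\dom g)$ be a closed subspace. Then $(f+g)^*=f^*\oplus g^*$, and the infimum is attained wherever it is finite.
\end{Corollary}
{\bf Proof.} The inequality $(f+g)^*\le f^*\oplus g^*$ follows from the definitions, so fix $x^*\in\dom(f+g)^*$. The closed convex subsets
\[
\Om_1:=\{(x,r,s)\mid r\ge f(x)\},\qquad\Om_2:=\{(x,r,s)\mid s\ge g(x)\}
\]
of $X\times\R^2$ satisfy $\Om_1-\Om_2=(\dom f-\dom g)\times\R^2$ and $\sigma_{\Om_1\cap\Om_2}(x^*,-1,-1)=(f+g)^*(x^*)$. Split $(x^*,-1,-1)$ by Theorem~\ref{main}(iii). Both support values in \eqref{exact} are finite, while $s$ is unrestricted in $\Om_1$ and $r$ is unrestricted in $\Om_2$. The pieces must therefore have the form $(x_1^*,-1,0)$ and $(x_2^*,0,-1)$, and \eqref{exact} becomes $(f+g)^*(x^*)=f^*(x_1^*)+g^*(x_2^*)$ with $x_1^*+x_2^*=x^*$. \h

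\end{document}
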